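# Estimating Overflow in Jackson Networks with Work Polynomial in the Number of Queues

Claude

*Autonomous unpublished manuscript*

**Abstract** For an open Jackson network of $q$ single-server queues, we consider the probability that the total population reaches $N$ in a busy cycle, and the mean time to reach $N$ from the empty state. We give a simulation scheme that estimates both to relative error $\epsilon$. Its work is polynomial in $q$, $N$, $1/\epsilon$, the ratio of the total event rate to the slowest service rate, and the largest mean number of services per customer. The network need not be stable. The scheme rests on a general result for Markov chains, reversible or not, that have a known stationary law and satisfy a Poincaré inequality. We also prove two obstructions to the usual approaches. On a tandem network, every estimator that reweights simulated paths, as importance sampling and splitting do, needs work exponential in $q$. On a family of feedforward networks, approximating the zero variance change of measure at an arbitrary given state is NP-hard.

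## 1 Introduction

Ahamed, Borkar and Juneja (2006) proposed a stochastic approximation scheme that learns the zero variance change of measure of a finite Markov chain. They tested it on two performance measures of Jackson networks: the probability of overflow in a busy cycle and the mean time to overflow. Two difficulties remained. First, the scheme stores a number for each state, and the number of states grows exponentially when the number of queues and the threshold grow together. They suggested function approximation as a way out. Second, the mean time was learned very slowly, with $2\times10^{10}$ transitions used for five queues and threshold seven. They asked for an analysis of this drawback and a good solution.

Overflow in Jackson networks is a standard test problem of rare event simulation, but its efficiency theory concerns a fixed network as the threshold tends to infinity. To our knowledge, no published algorithm for either measure has a work bound polynomial in the number of queues. We give such an algorithm, and we show why the established approaches do not provide one.

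1. Both measures can be estimated with work polynomial in $q$, $N$, $1/\epsilon$ and two parameters of the network: the ratio $\Lambda$ of the total event rate to the slowest service rate, and the largest mean number $K$ of services per customer (Theorem 3). Suppose $K$ and the ratios of service rates are bounded and the loads are bounded away from one. Then the overflow probability takes $O(q\epsilon^{-3})$ simulated transitions, for every $N$.

2. On $q$ identical queues in tandem with load $1/2$ and $N\ge 2q$, every path reweighting estimator of either measure needs exponentially many transitions in $q$ (Theorem 4). This includes simulation under the exact zero variance measure.

3. On a fixed family of feedforward networks, it is NP-hard to approximate the overflow probability from a given state within a factor $e^{cN}$ (Theorem 5). Unless NP has polynomial size circuits, no function approximation of polynomial size is that accurate at all states, however long it is trained.

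The idea of the algorithm is as follows. With many queues, the empty state is itself rare. A busy cycle that overflows then spends an exponentially long time near equilibrium, and only its beginning and its end carry information. We let the chain restart from its stationary law with a small probability at each step. We prove that this changes the relevant quantities by a small *relative* amount, however rare the two sets are. For the restarted chain these quantities are explicit functions of a few fluxes, each of which can be measured by short runs under the original dynamics.

Section 2 gives notation, earlier work and the algorithm. Section 3 analyzes the algorithm for a general Markov chain, and Section 4 discusses extensions. Section 5 proves the three results above, and Section 6 concludes. Throughout, arithmetic operations and uniform random numbers have unit cost, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

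## 2 Background and the Proposed Algorithm

### 2.1 Notation

Let $(X_n)$ be an irreducible Markov chain on a countable set $S$, with transition matrix $P=(p_{xy})$ and stationary law $\pi$. We assume $p_{xx}\ge 1/2$ for all $x$. On $L^2(\pi)$ define
$$\langle f,g\rangle=\sum_x\pi(x)f(x)g(x),\qquad \mathcal E(f,g)=\langle f,(I-P)g\rangle .$$
The form $\mathcal E$ need not be symmetric. We assume that a number $t\ge1$ is known for which the Poincaré inequality holds:
$$\mathrm{Var}_\pi f\le t\,\mathcal E(f,f)\qquad\text{for all } f\in L^2(\pi). \tag{1}$$
Write $P=(I+Q)/2$, where $Q$ is a contraction on $L^2(\pi)$. Expanding the square gives
$$\|Pf\|^2\le\|f\|^2-\mathcal E(f,f). \tag{2}$$

For $D\subset S$ let $T_D=\inf\{n\ge0:X_n\in D\}$ and $T_D^+=\inf\{n\ge1:X_n\in D\}$. Let $A$ and $R$ be disjoint nonempty sets. The quantities of interest are the *capacity* and the mean hitting times,
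$$C=\sum_{x\in A}\pi(x)P_x(T_R^+<T_A^+),\qquad u(x)=E_xT_R,\qquad m=E_\pi T_R .$$
If $A$ is a single state, $C/\pi(A)$ is the probability of hitting $R$ in a regenerative cycle.

We say that we have *static access* to a set $D$ if we know $\pi(D)$ and can draw samples from $\pi(\cdot\mid D)$.

### 2.2 Existing techniques

Let $J^*(x)$ be the probability of hitting $R$ before $A$ from $x$, with $J^*=1$ on $R$. The zero variance change of measure is
$$p^*_{xy}=p_{xy}J^*(y)/J^*(x). \tag{3}$$
Kollman et al. (1999) and Ahamed, Borkar and Juneja (2006) learn it by simulation. For mean hitting times the corresponding measure can make paths longer. Hartmann et al. (2026) discuss the same phenomenon for diffusions.

For a fixed stable Jackson network, Dupuis, Sezer and Wang (2007) and Dupuis and Wang (2009) construct importance samplers whose work is subexponential in $N$. Blanchet, Leder and Shi (2011) bound the work of splitting by a power of $N$ whose exponent grows with the number of bottleneck queues. Blanchet (2013) uses time reversal to obtain work linear in $N$, with a constant that depends on the network. All these methods generate complete paths between the empty state and the overflow set.

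Several ingredients of our scheme have a history. Writing a rate as an equilibrium flux times a correction measured by short runs underlies the reactive flux method (Chandler 1978) and the clumping heuristic (Aldous 1989). Aldous and Brown (1992) prove exponential approximations for hitting times of reversible chains in terms of the relaxation time. The identities for non-reversible capacities that we use are standard; see Gaudillière and Landim (2014). Comparing a many-particle Dirichlet form through the corresponding one-particle form is an idea used by Hermon and Salez (2019). The contribution of Section 3 is a finite-sample relative error guarantee for arbitrary sets $A$ and $R$, with no reversibility assumption.

Gamarnik (2007) proves undecidability of large deviations rates for general constrained random walks. Theorem 5 concerns ordinary Jackson networks.

### 2.3 The proposed algorithm

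Given $\epsilon\in(0,1)$, put
$$\eta=\epsilon/100,\qquad \kappa=\eta/t,\qquad \ell=\lceil 16/\eta^2\rceil .$$

An *excursion* from $D\in\{A,R\}$ starts at a sample from $\pi(\cdot\mid D)$ and repeats the following step. With probability $\kappa$ it ends, and we say that it is *cut*. Otherwise it makes one transition according to $P$, and ends if the new state lies in $A\cup R$. In that case it *returns* if the new state is in $D$, and *crosses* if not.

- *Case 1: the capacity.* For each $D\in\{A,R\}$, generate independent excursions from $D$ until $\ell$ of them have been cut or have crossed. Let $\hat\alpha$ and $\hat\alpha'$ be $\pi(A)$ times the fractions of all excursions from $A$ that were cut and that crossed, respectively. Define $\hat\beta$ and $\hat\beta'$ in the same way from $R$. Output
$$\hat C=\frac{\hat\alpha\hat\beta+\hat\alpha\hat\beta'+\hat\alpha'\hat\beta}{\hat\alpha+\hat\beta},$$
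or $(\hat\alpha'+\hat\beta')/2$ if the denominator is zero.

- *Case 2: the mean hitting time from a state $x_0$.* Let $s=\lceil t\ln(1/(\eta^2\pi(x_0)))\rceil$. Take $A=\emptyset$ and generate excursions from $R$ until $\ell$ have been cut. If this takes $n_R$ excursions, put $H=n_R/(\ell\pi(R))$. If $H\ge4s/\eta$, output $H-1/\kappa$. Otherwise simulate $\ell$ independent copies of $T_R$ from $x_0$ and output their average.

## 3 Error Analysis

Let $\alpha$ and $\alpha'$ be $\pi(A)$ times the probabilities that an excursion from $A$ is cut and that it crosses. Define $\beta$ and $\beta'$ likewise from $R$. Let $\gamma$ be the value of $\beta$ when $A$ is replaced by the empty set. Note that $\alpha$, $\beta$ and $\gamma$ are positive. Theorem 1 bounds the bias of the algorithm, and Theorem 2 adds the sampling error.

**Theorem 1** Assume (1). Let $0<\eta\le1/2$ and $\kappa=\eta/t$, and put
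$$C_\kappa=\frac{\alpha\beta+\alpha\beta'+\alpha'\beta}{\alpha+\beta},\qquad m_\kappa=\frac1\gamma-\frac1\kappa .$$
Then
$$|C_\kappa-C|\le3\eta\,C,\qquad |m-m_\kappa|\le3\eta\,m_\kappa .$$

**Proof** Consider the chain that at each step *restarts* from $\pi$ with probability $\kappa$, and otherwise moves according to $P$. Its stationary law is $\pi$ and its form is
$$\mathcal E_\kappa(f,g)=(1-\kappa)\mathcal E(f,g)+\kappa\,\mathrm{Cov}_\pi(f,g). \tag{4}$$
Since $t\ge1$, it also satisfies (1). We first show that $C_\kappa$ and $m_\kappa$ are its capacity and its mean hitting time from $\pi$.

Start this chain from $\pi$. For $D\in\{A,R\}$ let $\psi_D$ be the probability that it reaches $A\cup R$ before any restart, possibly at time zero, and does so in $D$. In the two-sided stationary chain, split the event $\{X_0\in R\}$ according to the most recent step that either is a restart or begins in $A\cup R$. A restart contributes $\kappa\psi_R$. An ordinary step from $A$ contributes $\alpha'$, and an ordinary step from $R$ contributes $\pi(R)-\beta-\beta'$. These add up to $\pi(R)$. The same argument applies to $A$, so
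$$\kappa\psi_R=\beta+\beta'-\alpha',\qquad \kappa\psi_A=\alpha+\alpha'-\beta'. \tag{5}$$
After a restart, $R$ is reached before $A$ with probability $\psi_R/(\psi_A+\psi_R)$. The capacity of the restarted chain is therefore
$$\alpha'+\alpha\,\frac{\beta+\beta'-\alpha'}{\alpha+\beta}=C_\kappa .$$
When $A=\emptyset$ the same argument gives $\kappa\psi_R=\gamma$. Starting from $\pi$, the number of restarts up to time $T_R$ has mean $1/\psi_R-1$. By Wald's identity this equals $\kappa$ times the mean hitting time, so that mean is $m_\kappa$.

We now compare the two chains. Let $h(x)=P_x(T_A<T_R)$. Let $h^*$ and $h_\kappa$ be the same functions for the time reversal of $P$ and for the restarted chain. Call $g\in L^2(\pi)$ admissible if $g=1$ on $A$ and $g=0$ on $R$. The function $(I-P)h$ vanishes off $A\cup R$ and equals $P_x(T_R^+<T_A^+)$ on $A$. Hence $\mathcal E(g,h)=C$ for every admissible $g$. Likewise $\mathcal E_\kappa(g,h_\kappa)=C_\kappa$, and $\mathcal E(h^*,g)$ does not depend on the admissible function $g$. Taking $g=h$ shows that this last value is $C$. By (4),
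$$C_\kappa=\mathcal E_\kappa(h^*,h_\kappa)=(1-\kappa)C+\kappa\,\mathrm{Cov}_\pi(h^*,h_\kappa).$$
The two Poincaré inequalities give $\mathrm{Var}_\pi h^*\le tC$ and $\mathrm{Var}_\pi h_\kappa\le tC_\kappa$. Thus
$$|C_\kappa-(1-\kappa)C|\le\eta\sqrt{CC_\kappa}. \tag{6}$$

Define $u^*$ and $u_\kappa$ from $u$ in the same way. If $f$ vanishes on $R$, then $\mathrm{Var}_\pi f\ge\pi(R)\|f\|^2$. By (1) and (2), the operator $P$ killed on $R$ has norm less than one. So do its adjoint and the killed operator of the restarted chain. Hence $u$, $u^*$ and $u_\kappa$ lie in $L^2(\pi)$. For every $g\in L^2(\pi)$ that vanishes on $R$,
$$\mathcal E(g,u)=\mathcal E(u^*,g)=\mathcal E_\kappa(g,u_\kappa)=\langle g,1\rangle .$$
It follows that $m=\mathcal E(u^*,u)=\langle u^*,1\rangle=\mathcal E(u^*,u^*)$ and $m_\kappa=\mathcal E_\kappa(u_\kappa,u_\kappa)$. Also
$$m=\mathcal E_\kappa(u^*,u_\kappa)=(1-\kappa)m_\kappa+\kappa\,\mathrm{Cov}_\pi(u^*,u_\kappa),$$
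and therefore
$$|m-(1-\kappa)m_\kappa|\le\eta\sqrt{m\,m_\kappa}. \tag{7}$$

Finally, if $x,y\ge0$ and $|x-(1-\kappa)y|\le\eta\sqrt{xy}$, then
$$|x-y|\le\eta y+\eta(x+y)/2\le2\eta y+\eta|x-y|/2,$$
so $|x-y|\le3\eta y$. Apply this to (6) and (7). □

**Theorem 2** Under the assumptions of Section 2.1, each of the following holds with probability at least $3/4$.

(a) Given static access to $A$ and $R$, Case 1 estimates $C$ to relative error $\epsilon$, using $O(t\epsilon^{-3})$ transitions and static samples.

(b) Given static access to $R$ and a state $x_0$ with $u(x_0)=\max_xu(x)$ and $\pi(x_0)$ known, Case 2 estimates $u(x_0)$ to relative error $\epsilon$, using $O\big(t\epsilon^{-3}\ln\frac{2}{\epsilon\pi(x_0)}\big)$ transitions and static samples.

**Proof** Each step of an excursion is a cut with probability $\kappa$, and sampling from a set stops no later than the $\ell$-th cut. The expected number of steps is thus at most $\ell/\kappa=O(t\epsilon^{-3})$ per set. This also bounds the number of static samples. By Markov's inequality, the excursions cost $O(t\epsilon^{-3})$ with probability at least $0.95$.

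(a) Put $a=\alpha+\alpha'$ and $b=\beta+\beta'$. The number $n_A$ of excursions from $A$ is a sum of $\ell$ independent geometric variables. It has mean $\ell\pi(A)/a$ and relative variance at most $1/\ell$. Among the $\ell$ excursions that do not return, the fraction $F$ that are cut has mean $\alpha/a$ and variance at most $1/(4\ell)$. We have
$$\hat\alpha=aF\,\frac{En_A}{n_A},\qquad \hat\alpha'=a(1-F)\frac{En_A}{n_A}.$$
Apply Chebyshev's inequality with tolerance $\eta$ to $n_A/En_A$ and to $F$, and do the same for $R$. With probability at least $1-10/64$,
$$|\hat\alpha-\alpha|,\ |\hat\alpha'-\alpha'|\le3\eta a,\qquad |\hat\beta-\beta|,\ |\hat\beta'-\beta'|\le3\eta b. \tag{8}$$

An individual flux may still have a large relative error. The balance relations (5) make this harmless. By symmetry assume $b\le a$. Put $w=\alpha/(\alpha+\beta)$ and $\Delta=b-\alpha'$. By (5), $0\le\Delta\le b$ and
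$$\alpha+\beta=\Delta+(a-\beta')\ge\Delta+\beta .$$
Therefore
$$C_\kappa=wb+(1-w)\alpha'=b-\frac{\beta\Delta}{\alpha+\beta}\ge b-\frac{\beta\Delta}{\beta+\Delta}\ge\frac b2 . \tag{9}$$
Let $\hat b=\hat\beta+\hat\beta'$ and $\hat w=\hat\alpha/(\hat\alpha+\hat\beta)$, with $\hat w=1/2$ if the denominator is zero. Then $\hat C=\hat w\hat b+(1-\hat w)\hat\alpha'$, and
$$\hat C-C_\kappa=\hat w(\hat b-b)+(1-\hat w)(\hat\alpha'-\alpha')+(\hat w-w)\Delta .$$
Since $\hat w\hat\beta=(1-\hat w)\hat\alpha$, we also have
$$(\hat w-w)(\alpha+\beta)=\hat w(\beta-\hat\beta)-(1-\hat w)(\alpha-\hat\alpha).$$
Using $\Delta\le\alpha+\beta$ and (8), we obtain
$$|\hat C-C_\kappa|\le3\eta\,\big(3b+2(1-\hat w)a\big).$$
We claim that $(1-\hat w)a\le4b$. This is clear if $a\le4b$. Otherwise $\alpha\ge a-b\ge3a/4$, so $\hat\alpha\ge a/2$ and $1-\hat w\le\hat\beta/\hat\alpha\le4b/a$.

By (9), $|\hat C-C_\kappa|\le33\eta b\le66\eta C_\kappa$. Theorem 1 now gives $|\hat C-C|\le100\eta C=\epsilon C$.

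(b) Write $u_0=u(x_0)$. By (1), (2) and the choice of $s$,
$$|P^su(x_0)-m|\le\pi(x_0)^{-1/2}e^{-s/(2t)}\|u-m\|\le\eta u_0 .$$
Since $u_0\le s+P^su(x_0)$, it follows that
$$m\le u_0\le m+s+\eta u_0. \tag{10}$$
The variable $H$ has mean $1/\gamma$ and relative variance at most $1/\ell$. With probability at least $15/16$ we have $|\gamma H-1|\le\eta$, which we now assume. Note that $1/\kappa\le s/\eta$.

If $H\ge4s/\eta$, then $1/\gamma\ge3s/\eta$, so $m_\kappa\ge2s/\eta\ge2/\kappa$. The output differs from $m_\kappa$ by at most $\eta/\gamma\le1.5\,\eta m_\kappa$. By Theorem 1 and (10), it differs from $u_0$ by at most $5\eta m_\kappa+\eta u_0\le7\eta u_0$.

If $H<4s/\eta$, then Theorem 1 and (10) give $u_0=O(s/\eta)$. The direct simulation therefore costs $O(s\epsilon^{-3})$ with probability at least $0.95$. Because $x_0$ maximizes $u$,
$$E_{x_0}\big[T_R(T_R+1)/2\big]=E_{x_0}\sum_{n<T_R}u(X_n)\le u_0^2 .$$
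So $T_R$ has relative variance at most one, and the average has relative error at most $\eta$ with probability at least $15/16$. The failure probabilities add up to less than $1/4$. □

## 4 Discussion and Extensions

1. **Confidence level:** Abort any run that exceeds the cost bound of Theorem 2, and take the median of $O(\ln(1/\delta))$ independent runs. This gives confidence $1-\delta$ with a deterministic bound on the number of transitions.

2. **Approximate static access:** It suffices to know $\pi(A)$ and $\pi(R)$ within a factor $1\pm\eta$. The bound $3\eta$ in (8) becomes $5\eta$, the bound on $|\gamma H-1|$ becomes $3\eta$, and the proof gives relative error $2\epsilon$. The method of Karp, Luby and Madras (1989) then supplies what is needed for a union of polynomially many sets, provided we have static access to each and can test membership.

3. **Reliability:** Consider independent repairable components with exponential failure and repair times, where the system fails when all components of some listed cut set are down. The stationary law is a product, so (1) follows from the two-state case by tensorization. The state with all components working maximizes $u$. Theorem 2(b) therefore estimates the mean time to failure. The work is polynomial in the numbers of components and cut sets, in $1/\epsilon$, and in the ratio of the total event rate to the slowest repair rate. Small failure rates do not increase this bound.

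## 5 Results for Jackson Networks

Consider an open network of $q$ single-server queues with external arrival rates $\lambda_i$, service rates $\mu_i$ and routing probabilities $r_{ij}$. Index $0$ denotes the outside, and $\lambda=\sum_i\lambda_i$. Every customer eventually leaves. Let $\theta_i$ solve the traffic equations $\theta_j=\lambda_j+\sum_i\theta_ir_{ij}$. Queues with $\theta_i=0$ are deleted. Put $\rho_i=\theta_i/\mu_i$ and $\rho=\max_i\rho_i$.

Let $k_i$ be the mean number of services received by a customer who enters queue $i$. Define
$$K=\max_ik_i,\qquad \Lambda=\frac{\lambda+\sum_i\mu_i}{\min_i\mu_i},\qquad B=\begin{cases}\min\{N+1,\ 1/(1-\rho)\},&\rho<1,\\ N+1,&\rho\ge1.\end{cases}$$
Write $|x|$ for the total population, and take $A=\{0\}$ and $R=\{x:|x|\ge N\}$. Let $p$ be the probability that $R$ is reached in a busy cycle. Let $\bar T$ be the mean of the continuous time needed to reach $R$ from the empty state.

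### 5.1 Probability of Overflow and Mean Time to Overflow

**Theorem 3** For every such network, every $N\ge1$ and every $\epsilon\in(0,1)$, each of the following holds with probability at least $3/4$.

(a) The algorithm estimates $p$ to relative error $\epsilon$ with $O(K^3\Lambda B^2\epsilon^{-3})$ transitions.

(b) The algorithm estimates $\bar T$ to relative error $\epsilon$ with $O\big(qK^3\Lambda B^3\epsilon^{-3}\ln(2K\Lambda/\epsilon)\big)$ transitions.

The total number of arithmetic operations is polynomial in $q$, $N$, $K$, $\Lambda$ and $1/\epsilon$.

**Proof** We first make the network stable. Let queue $i$ serve at rate $\mu_i(k)=\mu_i$ when it holds $1\le k\le N$ customers, and at rate $\max\{\mu_i,2\theta_i\}$ when $k>N$. This changes the dynamics only inside $R$, so $p$ and $\bar T$ are unaffected. By Jackson (1963), the modified network has stationary law $\pi(x)=\prod_i\pi_i(x_i)$, where
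$$\pi_i(k+1)\mu_i(k+1)=\theta_i\pi_i(k). \tag{16}$$
Let $\mathcal L$ be its generator and $D_if(y)=f(y+e_i)-f(y)$. We prove (1) by comparison with independent queues.

*One customer.* Put $c_{0j}=\lambda_j$, $c_{00}=0$ and $c_{ij}=\theta_ir_{ij}$ for $i\ge1$. At every index $0,\dots,q$, the row sum of $c$ equals the column sum. Put $k_0=0$, so that $k_i-\sum_jr_{ij}k_j=1$ for $i\ge1$. For any vector $\varphi$ with $\varphi_0=0$,
$$\sum_{i\ge1}\theta_i\varphi_i^2=\sum_{i,j}c_{ij}\varphi_i^2(k_i-k_j)=\sum_{i,j}c_{ij}k_j(\varphi_j^2-\varphi_i^2).$$
Since $\sum_{i,j}c_{ij}(\varphi_i+\varphi_j)^2\le4\sum_i\theta_i\varphi_i^2$, the Cauchy–Schwarz inequality gives
$$\sum_{i\ge1}\theta_i\varphi_i^2\le4K^2\sum_{i,j}c_{ij}(\varphi_j-\varphi_i)^2 .$$
With $e_0=0$, the stationary flux from $y+e_i$ to $y+e_j$ is $\pi(y)c_{ij}$. Take $\varphi_i=D_if(y)$ and average over $y$ to get
$$\sum_i\theta_iE_\pi(D_if)^2\le8K^2\langle f,-\mathcal Lf\rangle . \tag{11}$$

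*One queue.* The law $\pi_i$ is unimodal, with mode $k^*=0$ if $\rho_i\le1$ and $k^*=N$ otherwise. Put $v(k)=\min\{\pi_i(k),\pi_i(k+1)\}$. On the side of the edge $(k,k+1)$ away from the mode, $\pi_i$ has mass at most $Bv(k)$. Indeed, the terms decrease away from the mode, their ratio beyond $N$ is at most $1/2$, and all ratios are at most $\rho$ if $\rho<1$.

Let $\phi\in L^2(\pi_i)$ satisfy $\phi(k^*)=0$. Telescoping $\phi^2$ from the mode and applying Cauchy–Schwarz,
$$E_{\pi_i}\phi^2\le B\sum_kv(k)\,|\phi(k+1)^2-\phi(k)^2|\le2B\,(E_{\pi_i}\phi^2)^{1/2}\Big(\sum_kv(k)(\phi(k+1)-\phi(k))^2\Big)^{1/2}.$$
By the product form relation, $\mu_iv(k)\le\theta_i\pi_i(k)$. So for every $\phi\in L^2(\pi_i)$,
$$\mathrm{Var}_{\pi_i}\phi\le\frac{4B^2}{\mu_i}\,\theta_i\sum_k\pi_i(k)(\phi(k+1)-\phi(k))^2 .$$
Under a product measure, the variance is at most the sum of the expected one-coordinate variances. Together with (11) this gives
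$$\mathrm{Var}_\pi f\le\frac{32K^2B^2}{\min_i\mu_i}\,\langle f,-\mathcal Lf\rangle . \tag{12}$$

*Applying Theorem 2.* Uniformize the network by taking $P=I+\mathcal L/\nu$, where
$$\nu=2\Big(\lambda+\sum_i\max\{\mu_i,2\theta_i\}\Big).$$
Then $p_{xx}\ge1/2$. Since $\sum_i\theta_i\le K\lambda$, (12) gives (1) with $t=192K^3\Lambda B^2$. Moreover,
$$p=\frac{\nu C}{\lambda\pi(0)},\qquad \bar T=\frac{u(0)}{\nu}. \tag{13}$$
Driving two copies of the original network with the same arrivals, service clocks and routing decisions preserves the componentwise order. Hence the empty state maximizes $u$.

If $\rho<1$, then $1/\pi_i(0)\le B+1$. In general $1/\pi_i(0)\le(N+2)\max\{1,\rho_i\}^N$, and $\rho_i\le K\Lambda$. Thus $\ln(1/\pi(0))=O(qB\ln(2K\Lambda))$ in both cases. Theorem 2 now gives the two bounds on transitions.

*Static access.* Access to $A$ is trivial. For $R$ we use a convolution as in Buzen (1973). For $1\le n\le N$ let $Q_i(n)=\pi(x_i+\dots+x_q\ge n)$. Then $Q_{q+1}(n)=0$ and
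$$Q_i(n)=\pi_i([n,\infty))+\sum_{k<n}\pi_i(k)\,Q_{i+1}(n-k).$$
The table takes $O(qN^2)$ operations and contains $\pi(R)=Q_1(N)$. Drawing the coordinates in turn according to the terms of this recursion gives an exact sample from $\pi(\cdot\mid R)$ in $O(qN)$ expected operations. The numbers $\theta_i$ and $k_i$ take $O(q^3)$ operations, and a transition takes $O(q)$. □

If $\rho<1$, then $\lambda\le\sum_i\mu_i$, so $\Lambda=O(q)$ when the service rates have bounded ratios. This gives the bound $O(q\epsilon^{-3})$ quoted in the introduction, with a constant that depends on those ratios, on $K$ and on $1-\rho$.

By item 2 of Section 4, the theorem also holds for networks with several buffers of size at most $N$, each shared by a subset of the queues, provided every queue uses at least one buffer. The number of operations is then also polynomial in the number of buffers.

### 5.2 Comparison with Path Reweighting Methods

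Let $\omega$ range over the finite paths of the jump chain that start at the empty state, and let $P(\omega)$ be the probability of following $\omega$. Both measures have the form $\sum_\omega P(\omega)g(\omega)$.

- For $p$, $g(\omega)$ is the indicator that $\omega$ ends at its first visit to $R$ without having returned to $0$.
- For $\bar T$, $g(\omega)$ is the mean holding time in the last state of $\omega$ if $\omega$ avoids $R$, and is zero otherwise.

A *path reweighting estimator* is a sum $\sum_\omega W(\omega)g(\omega)$. The weights $W(\omega)\ge0$ are random, vanish unless $\omega$ is an initial segment of a generated path, and satisfy $EW(\omega)\le P(\omega)$. This covers importance sampling with a prescribed number of replications under any change of measure, whether adaptive or not and whether run forward or backward in time. It also covers unbiased splitting.

**Theorem 4** Consider $q$ queues in tandem with arrival rate $1$, service rates $2$ and $N\ge2q$. Take any path reweighting estimator of $p$ or of $\bar T$, and any $n\ge1$. The probability that all generated paths have at most $n$ jumps and the estimate is at least half the true value is at most
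$$2048\,n\,q^2(27/32)^q .$$

**Proof** Here the modification in Theorem 3 changes nothing. The law $\pi$ is a product of geometric laws with ratio $1/2$, and $K=q$, $B=2$. We have $\pi(0)=2^{-q}$. Since $E_\pi(4/3)^{|x|}=(3/2)^q$, we also have $\pi(R)\le(27/32)^q$.

Adding a customer to the first queue halves $\pi$, so $\pi(|x|\ge N-1)\le2\pi(R)$. The network started empty is dominated by the stationary network, and it enters $R$ only through an arrival. Therefore
$$P_0(\text{overflow by time }y)\le2y\,\pi(R). \tag{14}$$
All mean holding times are at most one. Given the jump chain, its first $n$ jumps thus take time at most $2n$ with probability at least $1/2$. By (14), overflow occurs within $n$ jumps with probability at most $8n\pi(R)$.

The function $h$ of Theorem 1 equals one on $A$ and zero on $R$, so $\mathrm{Var}_\pi h\ge\frac12\min\{\pi(0),\pi(R)\}$. Since $C=\mathcal E(h,h)$, (12) and (13) give
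$$p\ge\frac{\min\{\pi(0),\pi(R)\}}{128\,q^2\,\pi(0)} .$$
Paths with at most $n$ jumps therefore contribute at most a fraction $1024\,nq^2\max\{\pi(0),\pi(R)\}$ of $p$.

For the mean time, (14) gives $\bar T\ge1/(4\pi(R))$. Paths with at most $n$ jumps contribute at most $n+1\le2n$, which is at most a fraction $8n\pi(R)$ of $\bar T$.

In both cases the part of the estimator that comes from such paths has mean at most $1024\,nq^2(27/32)^q$ times the true value. Markov's inequality completes the proof. □

The argument for the mean time applies to every network, because paths with at most $n$ jumps contribute at most $(n+1)/\lambda$ to $\bar T$. No change of measure can therefore make direct path reweighting efficient when $\lambda\bar T$ is large.

### 5.3 Comparison with Learning the Zero Variance Measure

The scheme of Ahamed, Borkar and Juneja (2006) is not a path reweighting estimator, since it updates stored values of $J^*$. The next result shows that such a table cannot in general be replaced by a compact approximation that is accurate at all states.

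We use the following known fact (Chlebík and Chlebíková 2006). There is a constant $\sigma\in(0,1)$ such that, given a 3-regular graph on $n$ vertices, it is NP-hard to determine the size $\tau$ of a minimum vertex cover to within $\sigma n$.

**Theorem 5** There are a constant $c>0$ and an explicit sequence of stable feedforward Jackson networks, with $q=\Theta(n^2)$, $N=\Theta(n)$, $K=2$, $\Lambda=O(q)$ and a fixed maximum load, for which both of the following problems are NP-hard.

(a) Given $n$ and a state $x$, approximate $J^*(x)$ within a factor $e^{cN}$.

(b) Given $n$ and a transition $(x,y)$ of the jump chain, approximate $p^*_{xy}$ within a factor $e^c$.

In particular, unless $\mathrm{NP}\subset\mathrm{P/poly}$, no family of polynomial size circuits achieves either accuracy at all states.

**Proof** Fix a positive rational $\delta\le\sigma/100$, an integer $L\ge(4+3\ln(1/\delta))/\delta$, and a positive rational $\rho\le\frac12\min\{\delta,e^{-L}\}$. For even $n\ge4$ the network has three kinds of queues.

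- A *main* queue has arrival rate $\rho n$ and service rate $n$. Its customers leave after service.
- For each pair $\{i,j\}\subset\{1,\dots,n\}$, an *edge* queue has service rate $1$ and routes to vertex queue $i$ or $j$ with equal probabilities. The edge queues share equally an external arrival rate $\lambda'=\rho\delta^2/2$.
- Each of the $n$ *vertex* queues has service rate $1$. Its customers leave after service.

Put $d=3n/2$, $M=Ln$ and $N=d+M$. Given a 3-regular graph $G$, let $x^G$ have one customer at each of the $d$ edge queues of $G$ and no other customers. Call these customers *original*. We show that
$$\Big|\frac1M\ln J^*(x^G)-\ln\frac{\rho}{1+\tau/n}\Big|\le4\delta . \tag{15}$$

*Lower bound.* Fix a minimum cover, and assign to each edge an endpoint in it. Require the first $d$ jumps to move the original customers to their assigned endpoints. When $i$ of them remain to be moved, such a jump has rate $i/2$, and the total rate is at most $2d$. This event has probability at least $d!/(4d)^d\ge(4e)^{-d}$.

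Then require $M$ consecutive arrivals at the main queue. The total rate is now at most $n+\tau+\rho n+\lambda'\le(1+\delta)(n+\tau)$. Hence
$$J^*(x^G)\ge(4e)^{-d}\Big(\frac{\rho}{(1+\delta)(1+\tau/n)}\Big)^M .$$

*Upper bound.* Fix $j\in\{0,\dots,d\}$. We bound the probability that overflow occurs with exactly $j$ original customers gone. Let $b$ be the number of busy edge and vertex queues. The busy vertices, one endpoint of each busy edge queue, and one endpoint of the edge of each departed original customer together cover $G$. So while at most $j$ originals have left, $b\ge b_j=\max\{\tau-j,0\}$. Put
$$z=z_j=(1-2\delta)(1+b_j/n)/\rho .$$
Then $\max\{8,1/\delta,e^L\}\le z\le2/\rho$.

Give an original customer weight $\delta^{-2}$ at an edge queue and $\delta^{-1}$ at a vertex queue. Give a later customer weight $z/\delta$ at an edge queue and $z$ at a vertex queue. Let $\Psi$ be the product of the weights of the customers outside the main queue. Let $y$ be the length of the main queue, and put
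$$\Phi=(z^y+4n)\,\Psi .$$
Each service outside the main queue multiplies $\Psi$ by at most $\delta$, and $\lambda'z/\delta\le\delta$. So $\Psi$ has drift at most $(\delta-(1-\delta)b)\Psi$. The drift of $z^y$ is at most
$$z^y\big[(1-2\delta)(n+b_j)-(1-\delta)n\,1_{\{y>0\}}\big].$$
If $y>0$ and $b\ge b_j$, the drift of $\Phi$ is therefore at most
$$\Psi\big[-\delta(n-1)z^y+4n\delta\big]\le0 .$$
If $y=0$ and the network is not empty, then $b\ge1$, and the drift is at most
$$\Psi\big[2n-(1+4n)(1-2\delta)\big]\le0 .$$
Thus $\Phi$ is a nonnegative supermartingale until the network empties, overflows or loses more than $j$ originals.

Initially $\Phi=(1+4n)\delta^{-2d}$. At an overflow with exactly $j$ originals gone there are $M+j$ later customers, so $\Phi\ge z_j^{M+j}$. Since $z_j\ge z_0e^{-j/n}$ and $z_j\ge e^L$, we have $z_j^{M+j}\ge z_0^M$. Optional stopping and a sum over $j$ give
$$J^*(x^G)\le(d+1)(1+4n)\,\delta^{-2d}\Big(\frac{\rho}{(1-2\delta)(1+\tau/n)}\Big)^M .$$
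By the choice of $L$, the two bounds imply (15).

*Conclusion.* Take $c=\delta$. Since $N\le2M$, an approximation of $J^*(x^G)$ within $e^{cN}$ determines $1+\tau/n$ within a factor $e^{6\delta}$. It therefore determines $\tau$ to within $14\delta n<\sigma n$. This proves (a).

For (b), follow the path of $M$ arrivals at the main queue from $x^G$ to $R$. By (3), the product of the ratios $p^*_{xy}/p_{xy}$ along this path is $1/J^*(x^G)$. So (b) yields the approximation required in (a).

The network depends only on $n$, and $G$ enters only through the state. The assertion about circuits follows. □

Theorem 3 applies to these same networks, so $p$ and $\bar T$ can be estimated for them in polynomial time. Theorem 5 is a worst-case statement over states. It does not exclude approximations that are accurate only at the states typically visited from the empty state.

## 6 Conclusion

The overflow probability and the mean time to overflow of a Jackson network can be estimated with work polynomial in $q$, $N$, $K$, $\Lambda$ and $1/\epsilon$. The scheme needs no table over the state space and no change of the transition probabilities before overflow. In general, neither path reweighting nor, subject to the complexity assumption of Theorem 5, uniform approximation of the zero variance measure can achieve this.

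The scheme does require the stationary law, so it does not apply as it stands to networks without a product form. We have not optimized the constants or run numerical experiments. It remains open whether the dependence on $K$ and $\Lambda$ can be made polylogarithmic, which would cover networks with many widely separated time scales.
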